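# How Far Symmetry Can Be Relaxed in Finite-state Line Search

Claude

*Autonomous unpublished manuscript*

A line-search cycle is a finite-state generalisation of the Golden-Section algorithm. For symmetric functions there are cycles with $N$ states whose ergodic rate approaches the bisection rate $\log 2$ exponentially fast in $N$. We consider functions of known constant skew $\kappa$, that is, with $f(x^*-\kappa t)=f(x^*+t)$, and allow the initial interval to be enlarged by a constant factor. Exponential approach is shown to be possible if and only if $\kappa$ is $1/2$, $1$ or $2$. For every other $\kappa$, the best rate with at most $N$ states falls short of $\log 2$ by the exact order $(\log N)/N$, for the ergodic, average and worst-case criteria alike. The lower bound rests on a rigidity theorem for the doubling map.

## 1. Introduction

A comparison of two function values yields at most one bit of information about a minimiser $x^*$, so the natural benchmark for a line search is to halve the uncertainty interval at each iteration. A second-order algorithm has to pursue this goal under a constraint: one of the two points in each comparison is inherited from the previous one. This paper is concerned with the cost of that constraint.

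The classical second-order method is the Golden Section, the limiting form of Kiefer's minimax search [4]. Its logarithmic rate is about $0.481$. Wynn and Zhigljavsky [9] reached $\log 2$, for almost all $x^*$, when the function is locally symmetric. Pronzato, Wynn and Zhigljavsky [5] introduced *cycles*, in which the renormalised test points range over finitely many states, and expressed their rates as Lyapunov exponents and as Kolmogorov and Rényi entropies. The theory is developed further in [6, 7]. Example 7 of [5] is a family of cycles whose ergodic rate is within $O(2^{-N/2})$ of $\log 2$, where $N$ is the number of states.

These rates are obtained under symmetry or local symmetry. To see how much of that assumption is needed, we let the left branch of the function be a copy of the right branch stretched by a factor $\kappa$, the *skew*. The asymmetric absolute and quadratic losses of quantile and expectile estimation are of this kind. The algorithm may depend on $\kappa$. The results are as follows.

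* If $\kappa\notin\{1/2,1,2\}$, every cycle with at most $N$ states loses at least a constant multiple of $(\log N)/N$ against $\log 2$ (Theorem 2).
* This order is attained for every $\kappa$, even in the worst case over $x^*$ (Theorem 3).
* If $\kappa\in\{1/2,1,2\}$, the loss in the ergodic and average rates can be made exponentially small in $N$ (Theorem 4).

Thus the exponential behaviour found in [5] extends to exactly one other skew and its mirror image, and it is destroyed by any small departure from $\kappa=1$. The lower bound holds for every initialisation. The constructions start from an interval enlarged by a factor depending only on $\kappa$, a device used in [5, Section 5.4] and [6].

The exceptional values arise because repeated bisection requires a compact set invariant under both the doubling map and a second piecewise linear map. Such questions go back to Furstenberg [1]. The closest result is Hochman's [3]: an invertible affine self-map of a non-trivial, perfect, transitive doubling-invariant set has a slope whose modulus is a rational power of 2. Our sets need not be perfect or transitive, and we must also exclude values such as $\kappa=\sqrt2$. We use instead Hochman's inverse theorem for entropy [2], combined with a Diophantine separation argument in the spirit of [2, Section 1.4].

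Sections 2 and 3 describe the renormalisation and the cycles. The rigidity theorem is proved in Section 4 and is turned into a bound on rates in Section 5. The two constructions are given in Section 6. Section 7 removes the restriction on the number of states, and Section 8 concludes.

## 2. Renormalisation

**Definition 1.** *A function $f$, strictly decreasing to the left of $x^*$ and strictly increasing to its right, has **skew** $\kappa>0$ if $f(x^*-\kappa t)=f(x^*+t)$ for all $t>0$.*

Put $\theta=\kappa/(1+\kappa)$ and $\omega=\min(\theta,1-\theta)$. Throughout, constants may depend on $\kappa$. For $a<b$ we have

$$f(a)\ge f(b)\iff x^*\ge c,\qquad c=(1-\theta)a+\theta b. \tag{1}$$

We call $c$ the *cut* of the pair $(a,b)$.

A *second-order algorithm* holds an uncertainty interval $[A,B]$, initially $[0,1]$, and a *carried point* in its interior. It chooses a different interior point and compares the two, say $a<b$. If $f(a)\ge f(b)$, the outcome is (L): the interval becomes $[a,B]$ and $b$ is carried forward. Otherwise the outcome is (R): the interval becomes $[A,b]$ and $a$ is carried forward. The point carried forward is said to *win*. Each new point is a function of the previous outcomes only.

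A *start* consists of the first two points and an interval $I\subseteq[0,1]$ of positive length known to contain $x^*$. Taking $I\neq[0,1]$ amounts to enlarging the original interval by the factor $1/|I|$. Probabilities refer to the uniform distribution of $x^*$ on $I$.

By (1), the targets in $I$ that produce a given finite sequence of outcomes form an interval, its *cell*. A sequence whose cell has positive length is a *node*. At the node reached after $n$ comparisons we write $L_n=B-A$, $h_n=b-a$, and $w_n$ for the length of the cell. Clearly $w_n\le L_n$ and $h_n\le L_n$.

In [5] the uncertainty interval is renormalised to $[0,1]$. We shall also renormalise the cell. Let $v$ and $z$ be the positions of the carried point and the cut when the cell is mapped onto $[0,1]$. Note that $v$ need not lie in $[0,1]$. If $0<z<1$, the identity $c-a=\kappa(b-c)$ shows that the next value of $v$ is

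$$v_R=1-\frac{g}{z}\quad\text{or}\quad v_L=\frac{g}{\kappa(1-z)},\qquad\text{where } g=\max\{z-v,\ \kappa(v-z)\}. \tag{2}$$

These occur with conditional probabilities $z$ and $1-z$.

## 3. Cycles and their rates

A *state* is a pair $S=(e,e')$ giving the carried point and the new point after $[A,B]$ has been renormalised to $[0,1]$. With $a=\min(e,e')$ and $b=\max(e,e')$, the next carried point is

$$L(S)=\frac{b-a}{1-a}\quad\text{or}\quad R(S)=\frac ab .$$

**Definition 2** (after [5]). *A **section-invariant process** is a finite list of states, repetitions allowed, in which each state $S$ is assigned two destinations in the list, with first coordinates $L(S)$ and $R(S)$. It is a **cycle** if the resulting directed graph is strongly connected.*

For a process with a given start, define

$$\rho=\operatorname*{ess\,sup}_{x^*\in I}\ \limsup_{n\to\infty}\frac{-\log L_n}{n},\qquad H=\limsup_{n\to\infty}\frac{-E\log L_n}{n},$$

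$$E_\rho=\liminf_{n\to\infty}\frac{-\log EL_n}{n},\qquad W=\liminf_{n\to\infty}\frac{-\log\sup_{x^*\in I}L_n}{n}.$$

The first three are the Lyapunov, Kolmogorov and Rényi criteria of [5], written so that neither ergodicity nor the existence of limits is required. The last is the worst-case rate. Since $n^{-1}\log L_n$ is uniformly bounded for a finite process, Jensen's inequality and Fatou's lemma give

$$W\le E_\rho\le H\le\rho. \tag{3}$$

Our constructions will specify destinations only where they are needed. The remaining ones can be supplied cheaply, by a two-state loop modelled on the truncation in [5, Example 7].

**Lemma 1.** *Consider $n$ states with some destinations unassigned. Suppose that every state is reachable from a state $S_0$, and that from every state one can reach a state with an unassigned destination. Then the list can be completed to a cycle with at most $5n+3$ states.*

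**Proof.** Let $e_0$ be the first coordinate of $S_0$. Add the state $S_*=(1/2,(1+e_0)/2)$. Since $L(S_*)=e_0$, we may take $S_0$ as its (L)-destination.

At most $2n+1$ destinations are now unassigned. For each of them, with required first coordinate $e$, add

$$S'=\Big(e,\frac{1+e}{2}\Big),\qquad S''=\Big(\bar e,\frac{\bar e}{2}\Big),\qquad\text{where }\bar e=\frac{2e}{1+e},$$

and let the destination be $S'$. We have $R(S')=\bar e$, $L(S'')=e$ and $L(S')=R(S'')=1/2$. Hence $S'$ and $S''$ can lead to each other and to $S_*$. Every state is then reachable from $S_0$ and leads back to $S_0$ through $S_*$. □

## 4. The dynamic process of exact bisection

When $z=1/2$, the two values in (2) are $D(v)$ and $M(v)$, in some order, where

$$(D(v),M(v))=\begin{cases}\big(2v,\ (1-2v)/\kappa\big)&\text{if } v\le 1/2,\\[2pt] \big(2v-1,\ 1-\kappa(2v-1)\big)&\text{if } v>1/2.\end{cases}$$

The carried point can stay within a bounded number of cell lengths of the cell, whatever the outcomes, only if these maps have a common compact invariant set.

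**Theorem 1.** *There is a non-empty compact set $K\subset\mathbb R$ with $D(K)\cup M(K)\subseteq K$ if and only if $\kappa\in\{1/2,1,2\}$.*

The idea is that, for most $\kappa$, such a set would contain exponentially many translates of each of its magnified pieces. This is incompatible with its having gaps.

### 4.1. Translates of magnified pieces

**Lemma 2.** *Let $K\subseteq[0,1]\setminus\{1/2,1\}$ be compact and invariant under $D$ and $M$. Assume that $\kappa$ is irrational, or is rational with an odd prime dividing its numerator. Then there are $\beta$ with $|\beta|\ge2$, $\zeta\in(0,1)$ and an integer $q\ge1$ such that the following holds for infinitely many $r$. For each non-empty $Y\subseteq K$ of diameter at most $\zeta|\beta|^{-r}$, there is a set $\Lambda$ of $2^r$ numbers, at mutual distances at least $2^{-qr}$, with*

$$\beta^rY+\Lambda\subseteq K .$$

**Proof.** Let $\delta>0$ be the distance from $K$ to $\{1/2,1\}$. On $K$ the map $D$ is multiplication by 2 modulo 1. It doubles $1-v$ when $v>1/2$, so every $D$-orbit in $K$ visits $[0,1/2)$ with uniformly bounded gaps.

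For a sufficiently large fixed $T$, we attach to each $v\in K$ two compositions of $T$ maps from $\{D,M\}$. Near $v$ they will have the forms $x\mapsto\beta x+\tau_0$ and $x\mapsto\beta x+\tau_1$, with $\beta$ independent of $v$.

*Irrational $\kappa$.* The first composition is $D^T$. For the second, apply $D$ until a point $u<1/2$ is reached, and then apply $M$. Since $M(u)\ge2\delta/\kappa$, the least $j\ge0$ with $2^jM(u)>1/2$ is uniformly bounded. Applying $D^j$ and then $M$ gives

$$1-\kappa\big(2^{j+1}M(u)-1\big)=2^{j+2}u+\kappa+1-2^{j+1}.$$

Complete the composition to length $T$ with copies of $D$. We obtain

$$\beta=2^T,\qquad \tau_0\in\mathbb Z,\qquad \tau_1\in2^i\kappa+\mathbb Z\quad\text{for some }0\le i<T. \tag{4}$$

*Rational $\kappa$.* Let $i<i'$ be the two smallest positive integers $t$ with $D^{t-1}v<1/2$. Use $D^{T-i}MD^{i-1}$ and $D^{T-i'}MD^{i'-1}$. We have $M(u)=(1-Du)/\kappa$ for $u<1/2$, and

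$$1-D^{i'}v=2^{i'-i}(1-D^iv)-1 .$$

Modulo 1, the two values are therefore $2^{T-i}(1-D^iv)/\kappa$ and the same number minus $2^{T-i'}/\kappa$. Hence

$$\beta=-2^T/\kappa,\qquad \tau_0,\tau_1\in\mathbb Z+\kappa^{-1}\mathbb Z,\qquad \tau_0-\tau_1\in2^{T-i'}\kappa^{-1}+\mathbb Z. \tag{5}$$

We take $T$ large enough that $|\beta|\ge2$.

In both cases put $\zeta=\delta\,(2\max(\kappa,1/\kappa))^{-T}$. All points of $K$ within $\zeta$ of $v$ follow the same linear branches as $v$ in these compositions. Thus every non-empty $Z\subseteq K$ of diameter at most $\zeta$ has two images $\beta Z+\tau_0$ and $\beta Z+\tau_1$ in $K$. Starting from $Y$ and repeating $r$ times gives $2^r$ sequences of choices. Each yields an inclusion $\beta^rY+\lambda\subseteq K$, with

$$\lambda=\sum_{j=1}^r\beta^{r-j}\tau^{(j)},$$

where $\tau^{(j)}$ is the translation used at step $j$. It remains to separate these numbers.

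In case (4), $\lambda\equiv k\kappa \pmod 1$ for an integer $k\in[0,2^{Tr})$ whose digits in base $2^T$ are zero or non-zero according to the choices made. Different sequences thus give different $k$. If $Q$ is the denominator of a convergent of $\kappa$, then $k\kappa$ is at distance more than $1/(2Q)$ from $\mathbb Z$ for $0<|k|<Q$. For each $r\ge1$ such that $[2^{Tr},2^{T(r+1)})$ contains such a $Q$, the separation is therefore at least $2^{-3Tr}$. There are infinitely many such $r$.

In case (5), let $\ell$ be an odd prime dividing the numerator $P$ of $\kappa$, and let $\xi=|1/\kappa|_\ell>1$ be the $\ell$-adic absolute value. Then $|\beta|_\ell=|\tau_0-\tau_1|_\ell=\xi$ and $|\tau_0|_\ell,|\tau_1|_\ell\le\xi$. Suppose two sequences first differ at step $j$. That step contributes a term of absolute value $\xi^{r-j+1}$ to the difference of their $\lambda$'s, whereas the later steps contribute at most $\xi^{r-j}$. So the $\lambda$'s are distinct. They lie in $P^{-r}\mathbb Z$, which gives the required separation. □

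### 4.2. Entropy and the proof of Theorem 1

For a compactly supported probability measure $\mu$, let $\mathcal H_n(\mu)$ be $1/n$ times its Shannon entropy, in bits, with respect to the dyadic intervals of level $n$ (length $2^{-n}$). A *level-$i$ component* of $\mu$ is obtained by choosing a level-$i$ interval at random according to $\mu$, conditioning $\mu$ on it, and rescaling it to $[0,1)$.

**Inverse theorem** (Hochman [2, Theorem 2.7]). *For every $\varepsilon>0$ and integer $m\geq1$ there is $\delta'>0$ such that the following holds for all sufficiently large $n$. If $\mu,\nu$ are probability measures on $[0,1]$ with $\mathcal H_n(\mu*\nu)<\mathcal H_n(\mu)+\delta'$, then there are disjoint sets $J_1,J_2\subseteq\{1,\dots,n\}$ with $|J_1\cup J_2|>(1-\varepsilon)n$ such that*

* *for $i\in J_1$, a level-$i$ component of $\mu$ has $\mathcal H_m>1-\varepsilon$ with probability greater than $1-\varepsilon$;*
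* *for $i\in J_2$, a level-$i$ component of $\nu$ has $\mathcal H_m<\varepsilon$ with probability greater than $1-\varepsilon$.*

We also use a consequence of the chain rule for entropy. For $\nu$ on $[0,1]$, the average over $1\le i\le n$ of the expected value of $\mathcal H_m$ on level-$i$ components is $\mathcal H_n(\nu)+O(m/n)$.

**Lemma 3.** *Under the assumptions of Lemma 2, $K$ is empty.*

**Proof.** Suppose not, and let $F(n)$ be the number of level-$n$ intervals meeting $K$. Invariance under $D$ gives $F(n+m)\le F(n)F(m)$. Hence $n^{-1}\log_2F(n)$ converges to its infimum $d$, and $d<1$ because $K$ omits an interval. Fix $0<\varepsilon<\min\{(1-d)/2,\,1/(4q)\}$, and then $m$ with $m^{-1}\log_2F(m)<1-\varepsilon$.

Take a large $r$ as in Lemma 2 and put $n=qr$. Let $n_0$ be the least integer with $2^{-n_0}\le\zeta|\beta|^{-r}$, so that $n_0$ is of order $n$. Some level-$n_0$ interval meets $K$ in a set $Y$ occupying at least

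$$F(n_0+n)/F(n_0)=2^{dn+o(n)}$$

intervals of level $n_0+n$. Let $\Lambda$ be given by Lemma 2 and let $\lambda_0=\min\Lambda$. Since $|\beta|^r2^{-n_0}>\zeta/2$, the subset $\beta^rY+\lambda_0$ of $K$ occupies at least $2^{dn-o(n)}$ intervals of level $n$.

Choose one point of this subset in each occupied interval, and let $\mu$ be uniform on the chosen points. Let $\nu$ be uniform on $\Lambda-\lambda_0\subseteq[0,1]$. Both $\mu$ and $\mu*\nu$ are supported on $K$, and

$$\mathcal H_n(\mu)\ge d-o(1),\qquad \mathcal H_n(\mu*\nu)\le d+o(1),\qquad \mathcal H_n(\nu)=1/q .$$

The inverse theorem therefore applies when $r$ is large. By invariance under $D$, every component of $\mu$ is supported on $K$, and so has $\mathcal H_m<1-\varepsilon$. Thus $J_1$ is empty and $|J_2|>(1-\varepsilon)n$. The chain rule now gives $\mathcal H_n(\nu)\le3\varepsilon+o(1)<1/q$, a contradiction. □

**Proof of Theorem 1.** The reflection $v\mapsto1-v$ exchanges invariant sets for $\kappa$ and for $1/\kappa$. The set $\{1/3,2/3\}$ is invariant for $\kappa=1$, and $\{1/6,1/3,2/3\}$ is invariant for $\kappa=2$. It remains to exclude an invariant set $K$ when $\kappa>1$ and $\kappa\ne2$.

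Points outside $[0,1]$ have unbounded $D$-orbits, so $K\subseteq[0,1]$. Since $M(1)<0$ and $D(1/2)=1$, neither $1$ nor $1/2$ belongs to $K$. By Lemma 3, $\kappa$ is rational and its numerator is a power of 2.

Suppose its denominator exceeds 1, and hence has an odd prime factor. The number $M(0)=1/\kappa$ is a dyadic rational in $(0,1)$, so its $D$-orbit contains $1/2$. Hence $0\notin K$. Lemma 3 then applies to the set $1-K$ and the skew $1/\kappa$, a contradiction.

Finally, suppose $\kappa=2^k\ge4$. The set $K$ meets $[0,1/2]$, and $M$ is a contraction of that interval into itself. So $K$ contains the fixed point $1/(\kappa+2)$ and, after $k$ doublings, the point $\kappa/(\kappa+2)$. But

$$M\Big(\frac{\kappa}{\kappa+2}\Big)=1-\frac{\kappa(\kappa-2)}{\kappa+2}<0 ,$$

which is again a contradiction. □

## 5. Bounds on asymptotic rates

Throughout this section $\kappa\notin\{1/2,1,2\}$. We show that nearly exact bisection drives both test points far from the cell with positive probability, and that continuing to bisect in that situation uses up states.

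### 5.1. Balanced and detached nodes

Given $\eta\in(0,1/20]$, call a node *balanced* if $|z-1/2|\le\eta$. Each child of a balanced node has conditional probability greater than $1/3$. Call a node *detached* if it is balanced and $h\ge4w/\omega$.

**Lemma 4.** *There are $\eta\in(0,1/20]$ and $m_0$, depending only on $\kappa$, with the following property. From any node of any second-order algorithm, the conditional probability of meeting an unbalanced or detached node within $m_0$ steps, the starting node included, is at least $3^{-m_0}$.*

**Proof.** Put $V=1+4/\omega$. A balanced node with $|v|>V$ is detached, since $h\ge|v-z|w$.

By Theorem 1, no $v$ has a bounded orbit under both maps (2) with $z=1/2$: these maps are continuous, so the closure of such an orbit would be invariant. Hence, for each $v\in[-V,V]$, some finite sequence of outcomes takes $v$ outside $[-V,V]$ when all cuts have $z=1/2$. By continuity of (2), the same sequence works for all nearby $v$ and all cuts sufficiently close to $1/2$.

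Compactness of $[-V,V]$ gives a common tolerance $\eta$ and a common bound $m_0$ on the lengths of the sequences. Follow the appropriate sequence until it ends or an unbalanced node is met. □

We fix these values of $\eta$ and $m_0$, and put $p=3^{-m_0}/2$.

**Lemma 5.** *A balanced child of a detached node is detached. Using primes for the child, we have $0.2w\le|c'-c|\le0.31w$ and*

$$\begin{aligned}&b'=b,\quad a'=a+|c'-c|/(1-\theta)&&\text{after (L)},\\ &a'=a,\quad b'=b-|c'-c|/\theta&&\text{after (R)}.\end{aligned}$$

*Moreover $h'/w'\ge\frac85\,h/w$. Along a path of detached nodes, $h$ decreases strictly but stays above $4/5$ of its initial value.*

**Proof.** The cut $c$ is an endpoint of the child's cell, so $|c'-c|/w$ lies between $0.45^2$ and $0.55^2$. Both $a$ and $b$ are at distance at least $\omega h\ge4w$ from $c$. After (L), the cut $c'$ is thus to the left of the carried point $b$, so $b'=b$, and (1) gives $a'$. The case (R) is similar.

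It follows that $0<h-h'\le0.31w/\omega\le0.08h$. Since $w'\le0.55w$, the ratio $h/w$ grows by a factor of at least $0.92/0.55>8/5$. In particular the child is detached. The total decrease of $h$ along a path is at most $0.31w/(0.45\omega)<h/5$. □

**Lemma 6.** *Let $U_n$ be the number of unbalanced nodes met at times $0,\dots,n-1$. There is $\gamma>0$, depending only on $\kappa$, such that for every second-order algorithm, almost surely,*

$$\log(2^nL_n)\ge\log(2^nw_n)\ge2\gamma U_n-O(1), \tag{6}$$

*where the $O(1)$ term may depend on $x^*$ but not on $n$.*

**Proof.** If $\pi$ is the conditional probability of (R), the conditional expectation of $(2w_{n+1}/w_n)^{-1/2}$ is $(\sqrt\pi+\sqrt{1-\pi})/\sqrt2$. This is at most 1, and at an unbalanced node it is at most $e^{-\gamma}$ for some $\gamma=\gamma(\eta)>0$. Thus $e^{\gamma U_n}(2^nw_n)^{-1/2}$ is a non-negative supermartingale, and is almost surely bounded. □

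### 5.2. Counting states

**Theorem 2.** *Let $\kappa\notin\{1/2,1,2\}$. There is $C_1>0$ such that, for every $N\ge2$, every section-invariant process with at most $N$ states and every start,*

$$\rho\le\log2-C_1\frac{\log N}{N}$$

*on functions of skew $\kappa$. The same bound holds for $H$, $E_\rho$ and $W$.*

**Proof.** The ratio

$$\sigma=\frac{b-a}{\theta(B-b)}$$

depends only on the state. Put $k=\lceil\frac12\log_3N\rceil$. Call a detached node *light* if fewer than $k$ states of the process have $\sigma\in[2h/w,\,5h/w]$, where $h$ and $w$ refer to that node.

We claim that from a light node an unbalanced node is met within $k$ steps with probability at least $3^{-k}$. Follow the outcomes R, L, L, … for $k$ steps, and suppose that all $k$ nodes reached are balanced. By Lemma 5 they share the same $B$ and $b$, with

$$0.2w\le\theta(B-b)\le0.31w .$$

Their values of $b-a$ are strictly decreasing and lie in $[4h/5,h]$. They therefore have $k$ distinct values of $\sigma$ in $[2h/w,5h/w]$, contrary to lightness. So the path contains an unbalanced node, and the first one is reached with probability at least $3^{-k}$. This proves the claim.

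Now start from any detached node. Until an unbalanced node is met, all nodes are detached and $h/w$ grows by a factor of at least $8/5$ at each step. Since $(8/5)^2>5/2$, a given value of $\sigma$ lies in $[2h/w,5h/w]$ for at most two of these nodes. Hence at most $2N/k$ of them are not light.

Make successive trials, each consisting of waiting for a light node and then observing $k$ steps. If no unbalanced node has been met after $2N/k+k3^k$ steps, then $3^k$ trials have failed. By the claim, this has probability at most

$$(1-3^{-k})^{3^k}<1/2 .$$

Together with Lemma 4, this shows that there is an integer

$$m_1\le m_0+2N/k+k3^k+2=O(N/\log N)$$

such that any $m_1$ consecutive nodes include an unbalanced one with conditional probability at least $p$, given the first of them. The strong law for bounded martingale differences yields $\liminf U_n/n\ge p/m_1$ almost surely. By (6), $\rho\le\log2-2\gamma p/m_1$. The other criteria follow from (3). □

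## 6. Examples

### 6.1. A cycle of optimal order for general skew

The proof of Theorem 2 suggests keeping the test points far from the cell for about $N/\log N$ steps, with about $\log N$ states for each step. To do this we move the cut by amounts that decrease slightly more slowly than powers of $1/2$. As with expansions in a base just below 2 [8], the redundancy excludes long runs of equal outcomes.

**Theorem 3.** *For every $\kappa>0$ there is $C_2$ such that, for all sufficiently large $N$, some cycle with at most $N$ states and some start with $|I|\ge1/C_2$ satisfy*

$$W\ge\log2-C_2\frac{\log N}{N}$$

*on functions of skew $\kappa$. The same bound holds for $E_\rho$, $H$ and $\rho$.*

**Proof.** Put $s_j=2^{-j}(1-1/j)$, so that $2s_{j+1}/s_j\ge1+j^{-2}$ for $j\ge2$. Fix $j_0\ge2$ such that

$$2s_{j_0}<\theta(1-\theta),\qquad (1+j^{-2})(1-s_j/\omega)\ge1+\tfrac12j^{-2}\quad(j\ge j_0). \tag{7}$$

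A *standard configuration*, with centre $c$ and width $h$, is

$$A=c-3\theta h,\quad a=c-\theta h,\quad b=c+(1-\theta)h,\quad B=c+2(1-\theta)h,$$

where $a$ is the carried point and it is known that $|x^*-c|\le2s_{j_0}h$. We start from such a configuration, so $|I|$ depends only on $\kappa$. For $m\ge j_0+3$ we describe a block of comparisons leading from one standard configuration to another.

*Moving the cut.* The block begins with stages $j=j_0,\dots,m$. In this proof subscripts refer to stages. At stage $j$ we compare $a_j<b_j$, with cut $c_j$ and width $h_j=b_j-a_j$. The first pair is $(a,b)$. Put $d_j=s_jh_j$. For $j<m$ the next pair is

$$\Big(a_j+\frac{d_j}{1-\theta},\ b_j\Big)\ \text{ after (L)},\qquad\Big(a_j,\ b_j-\frac{d_j}{\theta}\Big)\ \text{ after (R)}. \tag{8}$$

The new point lies in $(a_j,b_j)$, and the cut moves by $d_j$ towards $x^*$. Since $h_{j+1}\ge(1-s_j/\omega)h_j$, (7) gives

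$$2d_{j+1}\ge\Big(1+\frac1{2m^2}\Big)d_j. \tag{9}$$

Starting from $|x^*-c_{j_0}|\le2d_{j_0}$, we obtain by induction

$$|x^*-c_{j+1}|\le d_j\le2d_{j+1}. \tag{10}$$

Suppose that stages $i,\dots,i+k$ have the same outcome, where $j_0<i<i+k\le m$. Then (9) and (10) give

$$d_{i-1}\ge|x^*-c_i|\ge d_i+\dots+d_{i+k-1}\ge(1-2^{-k})\Big(1+\frac1{2m^2}\Big)d_{i-1}.$$

Hence $2^k\le2m^2+1$, and all runs of equal outcomes have length $O(\log m)$.

*Closing the block.* Put $h'=d_m/s_{j_0}$. Then

$$h'\le2^{j_0+1-m}h_m\le h_m/4,\qquad |x^*-c_m|\le2s_{j_0}h'<\theta(1-\theta)h'.$$

After stage $m$, test in turn

$$P_1=c_m-3\theta h',\qquad P_2=c_m+2(1-\theta)h',\qquad P_3=c_m-\theta h'.$$

For $t,t'>0$, the points $c_m-\theta t$ and $c_m+(1-\theta)t'$ have cut $c_m+\theta(1-\theta)(t'-t)$. So the one with the smaller parameter wins whenever $|t-t'|\ge h'$. Thus $P_1$ beats $b_m$. It also beats $a_m$, since $a_m<P_1<x^*$. Next $P_2$ beats $P_1$, and $P_3$ beats $P_2$. Each of these points lies inside the uncertainty interval when it is tested.

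The interval is now $[P_1,P_2]$ and $P_3$ is carried. Choosing $c_m+(1-\theta)h'$ as the new point gives a standard configuration of width $h'$.

The block uses $l=m-j_0+4$ comparisons and multiplies the length of the uncertainty interval by at most $2^{5-l}$. Repeating it gives

$$W\ge(1-5/l)\log2. \tag{11}$$

*The number of states.* The state at stage $j>j_0$ is determined by $j$, the last outcome, and the length of the current run within the block. This is clear if the run began at stage $j_0$. If it began at stage $i>j_0$, the endpoints of the uncertainty interval are the losers of stages $i-1$ and $j-1$. By (8), these endpoints and the current pair are fixed affine combinations of $a_{i-1}$ and $b_{i-1}$, so their renormalised positions are fixed. The three closing states are determined by the state and outcome at stage $m$.

Keep one state for each such label that occurs for some target. There are $O(m\log m)$ of them. Assign destinations according to the labels, leaving unassigned those whose label does not occur and the impossible outcomes of the closing steps. Every state is reachable from the standard one and leads to a closing step. Lemma 1 therefore gives a cycle with $O(m\log m)$ states, whose added states are never visited when $x^*\in I$. Taking $m$ of order $N/\log N$ in (11) and using (3) completes the proof. □

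### 6.2. The exceptional skews

For the exceptional values the carried point can be kept inside the cell, and it is enough to trim the uncertainty interval occasionally. The case $\kappa=1$ is a variant of [5, Example 7], from which the idea of trimming after a long run is taken. The cases $\kappa=2$ and $\kappa=1/2$ are the new ones.

**Theorem 4.** *Let $\kappa\in\{1/2,1,2\}$. There is $C_3>0$ such that, for all sufficiently large $N$, some cycle with at most $N$ states and some start with $|I|=3/5$ satisfy*

$$E_\rho\ge\log2-e^{-C_3N}$$

*on functions of skew $\kappa$. The same bound holds for $H$ and $\rho$.*

**Proof.** By reflection we may assume $\kappa\in\{1,2\}$. Renormalise the cell to $[0,1]$ and write the uncertainty interval as $[-\alpha,1+\alpha']$. Start from $(v,\alpha,\alpha')=(1/3,1/3,1/3)$. The following tableau gives the pair compared and the next triple.

| $\kappa$ | $v$ | $(a,b)$ | after (L) | after (R) |
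|---|---|---|---|---|
| 1 | $1/3$ or $2/3$ | $(1/3,\,2/3)$ | $(1/3,\,1/3,\,2\alpha')$ | $(2/3,\,2\alpha,\,1/3)$ |
| 2 | $1/6$ or $2/3$ | $(1/6,\,2/3)$ | $(1/3,\,2/3,\,2\alpha')$ | $(1/3,\,2\alpha,\,1/3)$ |
| 2 | $1/3$ | $(1/3,\,7/12)$ | $(1/6,\,1/3,\,2\alpha')$ | $(2/3,\,2\alpha,\,1/6)$ |

Each cut is at $1/2$, so the outcomes of these *halving steps* are independent fair bits.

Fix $k\ge1$. Whenever $\alpha$ reaches $4^k\cdot8/3$, insert a *trimming step* that tests the point $-8/3$. Whenever $\alpha'$ reaches that value, test $11/3$. The cut is negative in the first case and greater than 1 in the second. The new point therefore loses, the cell and $v$ are unchanged, and the margin concerned is reset to $8/3$.

Both margins are always of the form $2^i/6$ with $i\ge0$, and one of them is at most $2/3$. Hence only $O(k)$ triples occur, and each determines a state. Repeated outcomes (R) lead to a trimming step, whose impossible outcome we leave unassigned. Lemma 1 gives a cycle with $O(k)$ states.

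Let $t_n$ be the number of trimming steps among the first $n$ comparisons. For fixed $k$ we have $L_n=O(2^{t_n-n})$. Each trimming step is preceded by a run of $2k$ equal halving outcomes, and these runs are disjoint. Divide the sequence of halving outcomes into consecutive groups of length $k$. Each such run contains a whole group, so $t_n$ is at most the number of constant groups among the first $\lfloor n/k\rfloor$. Consequently

$$E\,2^{t_n}\le(1+2^{1-k})^{n/k},$$

and $E_\rho\ge\log2-2^{1-k}$. Take $k$ proportional to $N$ and use (3). □

## 7. Asymptotic behaviour with infinitely many states

With infinitely many states the rate $\log2$ is attainable for every skew. The same three values nevertheless remain exceptional, now in the factor multiplying $2^{-n}$.

**Theorem 5.** *Consider functions of skew $\kappa$.*

(i) *If $\kappa\in\{1/2,1,2\}$, some second-order algorithm and start give, for almost all $x^*\in I$, $L_n\le n^22^{-n}$ for all sufficiently large $n$.*

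(ii) *For every $\kappa$, some second-order algorithm and start give $L_n\le2^{-n}e^{O(\sqrt n)}$, uniformly in $x^*\in I$.*

(iii) *If $\kappa\notin\{1/2,1,2\}$, there is $C_4>0$ such that, for every second-order algorithm, every start and almost all $x^*\in I$,*

$$\limsup_{n\to\infty}\frac{\log(2^nL_n)}{\sqrt n}\ge C_4 .$$

**Proof.** (i) Use the tableau of Section 6.2 without trimming. Then $L_n=O(2^{r_n-n})$, where $r_n$ is the length of the current run. We have $\Pr(2^{r_n}>n^{3/2})\le2n^{-3/2}$, and the Borel–Cantelli lemma applies.

(ii) Use the blocks of Section 6.1 with $m=j_0+3,\ j_0+4,\dots$ in succession. A block of length $l$ multiplies the length of the interval by at most $2^{5-l}$. At time $n$, both the number of completed blocks and the length of the current block are $O(\sqrt n)$.

(iii) Divide time into rounds. A round beginning at time $t$ ends at the first time $t'\ge t+m_0$ at which the node is not detached, and the next round begins at $t'+1$. Call a round *successful* if one of its first $m_0+1$ nodes is unbalanced or detached. By Lemma 4, each round is successful with conditional probability at least $2p$. By Lemma 5, a successful round that ends contains an unbalanced node. The martingale strong law then shows that, almost surely, if all rounds end, the proportion containing an unbalanced node is eventually at least $p$.

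Fix $\varepsilon>0$ and consider the event that the upper limit in (iii) is less than $\varepsilon$. By (6), $2^nw_n$ is almost surely bounded away from zero, so on this event

$$h_n/w_n\le L_n/w_n=O(e^{\varepsilon\sqrt n}).$$

By Lemma 5, any stretch of consecutive detached nodes before time $n$ has length at most $\varepsilon\sqrt n/\log(8/5)+O(1)$. Hence all rounds end. Since $1/\log(8/5)<3$, at least $\sqrt n/(3\varepsilon)$ of them end before time $n$ when $n$ is large. Thus $U_n\ge p\sqrt n/(3\varepsilon)$ eventually, and (6) gives $\varepsilon\ge2\gamma p/(3\varepsilon)$. The event therefore has probability zero whenever $\varepsilon^2<2\gamma p/3$. □

## 8. Conclusions

For a known constant skew outside $\{1/2,1,2\}$, the number of states needed to come within $\varepsilon$ of the bisection rate is of exact order $\varepsilon^{-1}\log\varepsilon^{-1}$, for each of the criteria $\rho$, $H$, $E_\rho$ and $W$. For the three exceptional skews, $O(\log\varepsilon^{-1})$ states suffice for $\rho$, $H$ and $E_\rho$.

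The lower bounds apply to any class of functions containing the translates of a function of non-exceptional skew. Their constants come from a compactness argument and are not explicit. The constructions assume an exactly constant skew and an enlarged initial interval, and we have not extended them to functions whose skew is only asymptotically constant at $x^*$.
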